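# Order-optimal step lengths for the modified HSS iteration on normal complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum residual modified HSS (MRMHSS) method attaches a complex step length to each half-step of the MHSS iteration for $(W+\iota T)\mathbf x=\mathbf b$, where $W$ is positive definite and $T$ is positive semi-definite. We ask how fast this scheme can be if its single shift and all its step lengths are chosen in the best possible way. For normal matrices with large condition number $\kappa$, in exact arithmetic, the worst-case number of steps per digit has exact order $\kappa^{1/3}$. An explicit sequence of step lengths attains this order. A lower bound, which also covers adaptive choices, matches it within a constant factor and forces the shift to be of order $\kappa^{1/3}$ times the smallest singular value. On the same class, MHSS needs order $\kappa^{1/2}$ steps per digit and MRMHSS needs order $\kappa$, even with their best shifts. No Krylov method with the MHSS preconditioner improves on the order $\kappa^{1/3}$.

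**Keywords** Complex symmetric matrix · MHSS iteration · Minimum residual technique · Step length · Chebyshev polynomial · Harmonic measure

**Mathematics Subject Classification** 65F10 · 30C85 · 41A20

## 1 Introduction

This paper concerns the linear system

$$A\mathbf x=\mathbf b,\qquad A=W+\iota T\in\mathbb C^{n\times n},\tag{1}$$

in which $\iota=\sqrt{-1}$, $W$ is real symmetric positive definite and $T$ is real symmetric positive semi-definite.

The MHSS method of Bai, Benzi and Chen [3], a descendant of the Hermitian and skew-Hermitian splitting (HSS) method [5], solves (1) by alternating between the real matrices $\alpha I+W$ and $\alpha I+T$, where $\alpha>0$ is a fixed shift. Zhang, Yang and Wu [17] gave each of its two corrections a complex step length:

$$\begin{cases}\mathbf x^{(k+\frac12)}=\mathbf x^{(k)}+\lambda_k(\alpha I+W)^{-1}\mathbf r^{(k)},\\ \mathbf x^{(k+1)}=\mathbf x^{(k+\frac12)}-\iota\theta_k(\alpha I+T)^{-1}\mathbf r^{(k+\frac12)}.\end{cases}\tag{2}$$

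Here $\mathbf r^{(j)}=\mathbf b-A\mathbf x^{(j)}$. The choice $\lambda_k=\theta_k=1$ is MHSS. The MRMHSS method of [17] takes the $\lambda_k$ that minimizes $\|\mathbf r^{(k+\frac12)}\|$, and then the $\theta_k$ that minimizes $\|\mathbf r^{(k+1)}\|$. It is shown in [17] to converge whenever $A$ is normal, that is, whenever $WT=TW$.

The technique originates in the minimum residual HSS method [15]. Later work obtained unconditional convergence of that method through a weighted norm [14] or a second shift [2], and enlarged the search spaces to dimension two [6]. All these methods select their parameters by local minimization. To our knowledge, the best worst-case rate established for (2) is still that of MHSS, whose iteration count grows like the square root of the condition number [3].

We therefore ask: *which step lengths in (2) are best over the whole iteration, and how much can they gain?* For normal matrices with condition number at most $\kappa$, and $\kappa$ large, we prove the following.

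- The best choice reduces the residual by a factor $\varepsilon$ in a worst-case number of steps between $0.4\,\kappa^{1/3}\ln\frac1{5\varepsilon}$ and $0.95\,\kappa^{1/3}\ln\frac8\varepsilon$. The upper bound is achieved by step lengths fixed in advance, with no inner products.
- The minimum residual choice needs at least order $\kappa\ln(1/\varepsilon)$ steps in the worst case, for every shift, already on one $4\times4$ matrix. It thus loses the square root that unit steps achieve.
- Even full GMRES with the MHSS preconditioner needs at least order $\kappa^{1/3}\ln(1/\varepsilon)$ steps in the worst case.

Our tools are classical. Chebyshev step lengths go back to Young [16]; for complex spectra see [9, 10]. Stationary steps followed by polynomial acceleration are studied in [12], and the use of potential theory for matrix iterations is surveyed in [8]. The special feature of (2) is that its residual is a product of polynomials in *two* different matrices, and its dependence on the eigenvalues of $A$ is not analytic.

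Below, $\|\cdot\|$ is the Euclidean or spectral norm, $\ln^+t=\max\{\ln t,0\}$, and arithmetic is exact. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\kappa\to\infty$ and are uniform in all other quantities. Section 2 constructs the step lengths. Section 3 proves their convergence rate and the lower bound. Section 4 treats the competing methods, and Section 5 concludes.

## 2 The two-stage MHSS iteration method

Multiplying $A$, $\mathbf b$ and $\alpha$ by one positive number does not change (2). We may therefore work with the class $\mathcal N_\kappa$ of normal matrices of the form (1), of any order, with $\|A^{-1}\|\le1$ and $\|A\|\le\kappa$. Their eigenvalues lie in

$$\Omega_\kappa=\{z=\xi+\iota\gamma:\ \xi>0,\ \gamma\ge0,\ 1\le|z|\le\kappa\}.$$

Define

$$u=\frac{z}{\alpha+\xi},\qquad v=\frac{-\iota z}{\alpha+\gamma},\qquad R_N(z)=\prod_{k=0}^{N-1}(1-\lambda_ku)(1-\theta_kv).$$

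Since $W$ and $T$ have a common orthonormal eigenbasis,

$$\|\mathbf r^{(N)}\|^2=\|\mathbf r^{(0)}\|^2\int|R_N|^2\,d\nu,\tag{3}$$

where the probability measure $\nu$ assigns to each eigenvalue its share of $\|\mathbf r^{(0)}\|^2$. Conversely, every finitely supported probability measure on $\Omega_\kappa$ arises from a diagonal matrix in $\mathcal N_\kappa$ and a suitable $\mathbf r^{(0)}$.

We write $x=\xi/\alpha$ and $y=\gamma/\alpha$, and begin with the effect of a unit step. It is described by the function

$$f(t)=\frac{\sqrt{1+t^2}}{1+t},$$

which satisfies $f(t)=f(1/t)\le1$ and increases on $[1,\infty)$.

**Lemma 1** *For $z\in\Omega_\kappa$ we have $|(1-u)(1-v)|=f(x)f(y)\le f(|z|/\alpha)$, with equality for real $z$. If $1\le|z|\le\alpha^2$, this is at most $e^{-1/(\alpha+2)}$.*

*Proof* The identity follows from $1-u=(1-\iota y)/(1+x)$ and $1-v=(1+\iota x)/(1+y)$. Put $\varrho=|z|/\alpha$ and $p=xy$. The case $p=0$ is clear. Otherwise, since $x+y\ge\varrho$,

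$$f(x)^2f(y)^2\le\frac{(1+\varrho^2)+p^2}{(1+\varrho)^2+p(p+2+2\varrho)}.$$

The right side lies between $f(\varrho)^2$ and $p/(p+2+2\varrho)$. The latter number is the smaller one because $p\le1+\varrho^2$.

If $1\le|z|\le\alpha^2$, then $\alpha\ge1$ and $f(\varrho)\le f(\alpha)$. The inequality $\ln(1+t)\ge2t/(2+t)$ gives

$$-\ln f(\alpha)=\frac12\ln\Big(1+\frac{2\alpha}{1+\alpha^2}\Big)\ge\frac{\alpha}{1+\alpha+\alpha^2}\ge\frac1{\alpha+2}.\qquad\square$$

Thus about $\alpha$ unit steps gain a factor $e$ on all eigenvalues of modulus up to $\alpha^2$. MHSS takes $\alpha^2=\kappa$ in order to cover the spectrum. We shall take a smaller shift and treat the larger eigenvalues by other steps.

For real $\tau$, the choice $\lambda=1/(1+\iota\tau)$, $\theta=\bar\lambda$ gives

$$1-\lambda u=\frac{\sigma_1-\tau}{\iota-\tau},\qquad1-\theta v=\frac{\sigma_2-\tau}{-\iota-\tau},\qquad\text{where}\quad\sigma_1=\frac{y+\iota}{1+x},\quad\sigma_2=\frac{x-\iota}{1+y}.\tag{4}$$

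Both $\sigma_1$ and $\sigma_2$ lie in a thin strip around the interval $[0,\kappa/\alpha]$. This suggests taking Chebyshev nodes for $\tau$.

**Method 1** (The two-stage MHSS iteration method) Given $\kappa$, a shift $\alpha\ge1$ and positive integers $N_0,N_1$, set $M=\alpha+\kappa/\alpha$.

1. Perform $N_0$ steps of (2) with $\lambda=\theta=1$.
2. For $j=1,\dots,N_1$, perform one step of (2) with
$$\lambda=\frac1{1+\iota\tau_j},\qquad\theta=\frac1{1-\iota\tau_j},\qquad\tau_j=M\sin^2\frac{(2j-1)\pi}{4N_1}.$$

**Remark 1** Method 1 uses the same two Cholesky factors as MHSS, and the same work per step apart from two scalings. The order of its steps does not affect the final residual. As with other Chebyshev step lengths, it does affect intermediate residuals and rounding errors, which we do not analyze.

**Remark 2** Our optimality statements concern scheme (2) with one shift. They do not cover methods that solve with other matrices. For example, preconditioned MHSS has a rate independent of $\kappa$ when solves with $W+T$ are affordable [4].

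## 3 The convergence rate and its optimality

We first show that the second stage damps the large eigenvalues and does not undo the work of the first. Let $Q(z)$ be the product of its $2N_1$ factors, and put

$$\delta=2\operatorname{arsinh}\frac1{\sqrt{2M}}.$$

**Lemma 2** *For every $z\in\Omega_\kappa$ we have $|Q(z)|\le\coth^2(N_1\delta)$. If in addition $|z|\ge\alpha^2$, then $|Q(z)|\le e^{4N_1/\sqrt\kappa}/\sinh^2(N_1\delta)$.*

*Proof* Let $C(\zeta)$ be the Chebyshev polynomial of degree $N_1$ evaluated at $1-2\zeta/M$. Its zeros are the $\tau_j$, so (4) gives

$$Q(z)=\frac{C(\sigma_1)\,C(\sigma_2)}{C(\iota)\,C(-\iota)}.$$

Write $1-2\zeta/M=\cosh(\eta+\iota\vartheta)$ with $\eta=\eta(\zeta)\ge0$ and $\vartheta$ real. Then $\sinh(N_1\eta)\le|C(\zeta)|\le\cosh(N_1\eta)$. The focal property of ellipses gives

$$\eta(\zeta)=2\operatorname{arsinh}\sqrt{\frac{d(\zeta)}{2M}},\qquad d(\zeta)=|\zeta|+|M-\zeta|-M.$$

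Since $d(\pm\iota)\ge1$, we have $\eta(\iota)=\eta(-\iota)\ge\delta$.

Both $\sigma_j$ satisfy $0\le\operatorname{Re}\sigma_j\le M-\alpha$ and $|\operatorname{Im}\sigma_j|\le1$. The convex function $d$ has the same value at the four points $\pm\iota$, $M\pm\iota$. Hence $\eta(\sigma_j)\le\eta(\iota)$, which proves the first bound.

If $|z|\ge\alpha^2$, then $(1+x)(1+y)\ge\alpha$. Consequently

$$|\sigma_1|-\operatorname{Re}\sigma_1=\frac1{(1+x)(y+\sqrt{1+y^2})}\le\frac1\alpha,\qquad|M-\sigma_1|-\operatorname{Re}(M-\sigma_1)\le\frac{(\operatorname{Im}\sigma_1)^2}{2\operatorname{Re}(M-\sigma_1)}\le\frac1{2\alpha}.$$

Adding these yields $d(\sigma_1)\le2/\alpha$, and so $\eta(\sigma_1)\le2/\sqrt{\alpha M}\le2/\sqrt\kappa$. The same holds for $\sigma_2$, and the second bound follows. $\square$

**Theorem 1** *Let $A\in\mathcal N_\kappa$ and $N_1\delta\ge1$. After its $N=N_0+N_1$ steps, Method 1 satisfies*

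$$\|\mathbf r^{(N)}\|\le6\max\Big\{e^{-N_0/(\alpha+2)},\ e^{-2N_1(\delta-2/\sqrt\kappa)}\Big\}\|\mathbf r^{(0)}\|.\tag{5}$$

*In particular, let $\kappa$ be sufficiently large, $0<\varepsilon<1$, $\ell=\ln(8/\varepsilon)$ and*

$$\alpha=\Big(\frac\kappa{32}\Big)^{1/3},\qquad N_0=\lceil(\alpha+2)\ell\rceil,\qquad N_1=\Big\lceil\frac{\ell}{2\delta-4/\sqrt\kappa}\Big\rceil.\tag{6}$$

*Then $\|\mathbf r^{(N)}\|\le\varepsilon\|\mathbf r^{(0)}\|$ and $N=(3\cdot32^{-1/3}+o(1))\,\kappa^{1/3}\ell$.*

*Proof* For $t\ge1$ we have $\coth^2t\le6$ and $\sinh^{-2}t\le6e^{-2t}$. If $|z|\le\alpha^2$, combine Lemma 1 with the first bound of Lemma 2. If $|z|\ge\alpha^2$, combine $f\le1$ with the second bound. By (3), this proves (5).

With the shift in (6), $M=32\alpha^2+\alpha$. Hence $2\delta-4/\sqrt\kappa=(1+o(1))/(2\alpha)$, which is positive for large $\kappa$. Then $N_1\delta\ge\ell/2>1$, and the factor in (5) is at most $6e^{-\ell}<\varepsilon$. Finally, $N_0=(1+o(1))\alpha\ell$ and $N_1=(2+o(1))\alpha\ell$. $\square$

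We now turn to arbitrary step lengths. Let $K$ be a closed segment or square. Denote by $g_K(\cdot,\cdot)$ the Green function of its complement in the Riemann sphere, and by $\omega_{K,\zeta}$ the harmonic measure at $\zeta\notin K$, which is a probability measure on $K$. We use a standard consequence of the Poisson–Jensen formula.

**Lemma 3** (See [11, Chapter 4]) *Let $F\not\equiv0$ be a rational function whose only possible pole on the sphere is a simple one at $p\notin K\cup\{\zeta\}$. Then*

$$\int\ln|F|\,d\omega_{K,\zeta}\ge\ln|F(\zeta)|-g_K(\zeta,p),$$

*with equality if $F$ has a zero in $K$.*

Although $R_N$ is not analytic in $z$, it is a rational function of $\xi$ along each non-vertical line. We use this on the segment

$$\Gamma=\{\xi+\iota(\kappa-\xi):\xi\in J\}\subset\Omega_\kappa,\qquad J=[1,\kappa-1],$$

where $\kappa\ge4$. Let $\omega$ be the harmonic measure of $J$ at $\zeta=(1-\iota)\kappa/2$, carried over to $\Gamma$. Put

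$$\beta=\frac12+\frac{(1-\iota)\alpha}{2\kappa},\qquad p_k=\ln^+\Big|1-\frac{\lambda_k}\beta\Big|,\qquad q_k=\ln^+\Big|1-\frac{\theta_k}{\bar\beta}\Big|.$$

The next lemma limits the rate on $\Gamma$. It also shows that, for $\alpha\ll\kappa$, an iteration that does not grow on $\Gamma$ can afford only few step lengths far from the disc with diameter $[0,1]$.

**Lemma 4** *For every shift and all step lengths,*

$$\int\ln|R_N|\,d\omega\ge\sum_{k=0}^{N-1}(p_k+q_k)-2Nh,\qquad h:=g_J(\zeta,-\alpha)\le(1+o(1))\sqrt{\frac{2(\alpha+1)}\kappa}.\tag{7}$$

*Proof* On $\Gamma$ we have $z=(1-\iota)(\xi-\zeta)$. Thus $u$ and $v$ extend to Möbius functions of $\xi$, with poles at $-\alpha$ and $\kappa+\alpha$ respectively. Both vanish at $\xi=\zeta$. At $\xi=\bar\zeta$ they equal $1/\beta$ and $1/\bar\beta$.

By the two reflection symmetries of $J$, we have $\omega_{J,\zeta}=\omega_{J,\bar\zeta}$, and $g_J$ takes the value $h$ whenever one argument is $\zeta$ or $\bar\zeta$ and the other is one of the two poles. Apply Lemma 3 to each factor of $R_N$, once at $\zeta$ and once at $\bar\zeta$, and keep the better bound. This gives the first inequality.

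To estimate $h$, map the unit disc onto the complement of $J$ by $\xi=\frac\kappa2-\frac{\kappa-2}4(w+w^{-1})$. The points $-\alpha$ and $\zeta$ correspond to $w=e^{-a}$ and $w=-\iota e^{-s}$, where $a,s>0$ satisfy

$$\cosh a=1+\frac{2(\alpha+1)}{\kappa-2},\qquad\sinh s=\frac\kappa{\kappa-2}.$$

The Green function of the disc and the convexity of $\operatorname{artanh}$ on $[0,1)$ give

$$h=\frac12\ln\frac{1+e^{-2a-2s}}{e^{-2a}+e^{-2s}}=\operatorname{artanh}(\tanh a\tanh s)\le a\tanh s.$$

It remains to note that $a\le2\sqrt{(\alpha+1)/(\kappa-2)}$ and $\tanh s\to1/\sqrt2$. $\square$

Small eigenvalues can be damped quickly only by long steps, and Lemma 4 restricts the number of such steps. This conflict yields the lower bound.

**Theorem 2** *For every sufficiently large $\kappa$ and every $N\ge1$ there are $A\in\mathcal N_\kappa$ and $\mathbf r^{(0)}\ne\mathbf 0$ such that, for all $\alpha>0$ and all complex step lengths in (2),*

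$$\|\mathbf r^{(N)}\|\ge\tfrac15\exp\big(-\tfrac52N\kappa^{-1/3}\big)\|\mathbf r^{(0)}\|.\tag{8}$$

*Moreover, for each $c>0$ there is $D>1$ such that $\frac52$ may be replaced by $c$ whenever $\kappa\ge D$ and $\alpha\kappa^{-1/3}\notin[1/D,D]$.*

*Proof* For $(16/15)^2\le\Lambda\le\kappa$, let $\mu_\Lambda$ be the harmonic measure of the real interval $[1,\Lambda]\subset\Omega_\kappa$ at $0$, and let $g_\Lambda=g_{[1,\Lambda]}(0,\infty)$. Explicitly,

$$d\mu_\Lambda=\frac{d\xi}{\pi\xi\sqrt{(\xi-1)(1-\xi/\Lambda)}},\qquad\int\xi\,d\mu_\Lambda=\sqrt\Lambda,\qquad g_\Lambda=\ln\frac{\sqrt\Lambda+1}{\sqrt\Lambda-1}\le\min\Big\{\ln31,\frac{32}{\sqrt\Lambda}\Big\}.$$

*Construction of the system.* Put $t=1/(\alpha+1)$. On $\Gamma$ and on $[1,\kappa]$, respectively, $R_N$ has the form

$$\frac{P(\xi)}{(1+t(\xi-1))^N(1+t(\kappa-1-\xi))^N}\qquad\text{and}\qquad\frac{P(\xi)}{(1+t(\xi-1))^N},$$

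where in each case $P\ne0$ is a polynomial of degree at most $2N$. Consider all functions of these forms with $t\in[0,1]$, normalized in $L^2(\omega)$ and $L^2(\mu_\kappa)$ respectively. Each family is a continuous image of the product of $[0,1]$ and a finite-dimensional sphere. It is therefore compact in the maximum norm, and hence bounded and equicontinuous.

Cut each segment into sufficiently short pieces, and move the mass of each piece to one of its points. This changes the squared norm of every function in the family by at most $\frac12$. Let $\nu$ be the average of the two resulting discrete measures, and choose $A$ and $\mathbf r^{(0)}$ to realize $\nu$ in (3). For every shift and all step lengths,

$$\int|R_N|^2d\nu\ge\frac14\max\Big\{\int|R_N|^2d\omega,\ \int|R_N|^2d\mu_\kappa\Big\}.$$

*Reduction to logarithmic means.* Set $I=\int\ln|R_N|\,d\omega$ and $I_\Lambda=\int\ln|R_N|\,d\mu_\Lambda$. Jensen's inequality gives $\int|R_N|^2d\omega\ge e^{2I}$. Together with the equality case of Lemma 3, it also gives

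$$\int|R_N|^2d\mu_\kappa\ge\int|R_N|^2\sqrt{1-\xi/\Lambda}\,d\mu_\Lambda\ge e^{2I_\Lambda-g_\Lambda/2}.$$

Since $4\sqrt{31}<25$, every admissible $\Lambda$ satisfies

$$\|\mathbf r^{(N)}\|\ge\tfrac15\exp(\max\{I,I_\Lambda\})\,\|\mathbf r^{(0)}\|.\tag{9}$$

On the real axis,

$$1-\lambda u=\frac{1-(\lambda-1)\xi/\alpha}{1+\xi/\alpha},\qquad1-\theta v=1+\frac{\iota\theta\xi}\alpha.$$

By Lemma 3 and $\ln(1+\xi/\alpha)\le\xi/\alpha$, each of the $2N$ factors $F$ of $R_N$ satisfies

$$\int\ln|F|\,d\mu_\Lambda\ge-g_\Lambda-\sqrt\Lambda/\alpha.\tag{10}$$

Let $\alpha_*=(9\kappa/32)^{1/3}$, so that $\sqrt{8\alpha_*/\kappa}=3/(2\alpha_*)=(12/\kappa)^{1/3}$. We distinguish three ranges of the shift.

*Case 1: $\alpha\le\alpha_*$.* Lemma 4 gives

$$-I/N\le(1+o(1))\sqrt{8(\alpha+1)/\kappa}\le(12^{1/3}+o(1))\,\kappa^{-1/3}.\tag{11}$$

*Case 2: $\alpha\ge\kappa^{3/4}$.* With $\Lambda=\kappa^{3/4}$, (10) gives $-I_\Lambda/N\le O(\kappa^{-3/8})=o(\kappa^{-1/3})$.

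*Case 3: $\alpha_*<\alpha<\kappa^{3/4}$.* If $I\ge0$, both assertions follow from (9). Otherwise Lemma 4 yields

$$\sum_k(p_k+q_k)\le2Nh,\qquad h=O\big(\sqrt{\alpha/\kappa}\big)=O(\kappa^{-1/8}).\tag{12}$$

Choose $\sqrt\Lambda=\frac{16}{15}\sqrt{\alpha/\alpha_*}$, which is admissible for large $\kappa$. Then each of $hg_\Lambda$, $\sqrt\Lambda/\alpha$ and $\Lambda/\alpha$ is $O(\kappa^{-1/3})$.

Call a half-step *long* if its $p_k$ or $q_k$ exceeds $\frac1{10}\ln\kappa$, and *short* otherwise. By (12), at most $20Nh/\ln\kappa$ half-steps are long. By (10), their total contribution to $-I_\Lambda$ is at most $N\cdot O(\kappa^{-1/3}/\ln\kappa)$.

For a short first half-step we have $|\lambda_k-\beta|\le|\beta|e^{p_k}$, where $\beta=\frac12+o(1)$. Also $e^{p_k}\le\kappa^{1/10}$ and $e^{p_k}\le1+\kappa^{1/10}p_k$. The corresponding statements hold for a short second half-step, with $\theta_k$, $\bar\beta$ and $q_k$. Thus short half-steps satisfy

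$$\operatorname{Re}\lambda_k\le(1+o(1))(1+\kappa^{1/10}p_k),\qquad\operatorname{Im}\theta_k\le(1+o(1))(\tfrac12+\kappa^{1/10}q_k).$$

On $[1,\Lambda]$ they also satisfy $|\lambda_ku|,|\theta_kv|=O(\kappa^{1/10}\Lambda/\alpha)=o(1)$.

Now use $\ln|1-w|\ge\ln(1-\operatorname{Re}w)$ for small $w$, together with $0<u\le\xi/\alpha$ and $\operatorname{Re}(\theta_kv)=(\xi/\alpha)\operatorname{Im}\theta_k$. After integration and summation, (12) shows that the short half-steps contribute to $-I_\Lambda$ at most

$$(1+o(1))\frac{\sqrt\Lambda}\alpha\Big(\frac32N+2Nh\kappa^{1/10}\Big)=(1+o(1))\frac{3N\sqrt\Lambda}{2\alpha}.$$

Altogether,

$$-I_\Lambda/N\le\Big(\tfrac{16}{15}\,12^{1/3}\sqrt{\alpha_*/\alpha}+o(1)\Big)\kappa^{-1/3}.\tag{13}$$

Since $\frac{16}{15}12^{1/3}<2.45$, the three cases and (9) prove (8). The last assertion follows from the first inequality in (11) when $\alpha\kappa^{-1/3}$ is small, and from (13) and Case 2 when it is large. $\square$

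Let $N_{\rm opt}(\kappa,\varepsilon)$ be the least $N$ such that, for every $A\in\mathcal N_\kappa$ and every $\mathbf r^{(0)}$, some shift and some step lengths give $\|\mathbf r^{(N)}\|\le\varepsilon\|\mathbf r^{(0)}\|$. These parameters may depend on the system in any way, so every adaptive rule is included. Since $3\cdot32^{-1/3}<0.945$, Theorems 1 and 2 answer the question posed in Section 1.

**Corollary 1** *There is an absolute constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and $0<\varepsilon<1$,*

$$0.4\,\kappa^{1/3}\ln\frac1{5\varepsilon}\ \le\ N_{\rm opt}(\kappa,\varepsilon)\ \le\ 0.95\,\kappa^{1/3}\ln\frac8\varepsilon.$$

These constants are asymptotic, and the $\kappa_0$ produced by our proof is very large. The estimate (5) has no such restriction. Theorem 2 also shows that the classical shift $\alpha=\sqrt\kappa$ cannot give the order $\kappa^{1/3}$ with any step lengths.

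**Remark 3** Normality cannot be dropped, as the usual chain construction from complexity theory shows (cf. [13]). Let $\kappa>1$, $n=4N+1$, $c=(\kappa-1)/4$ and

$$A=I+\sum_{j=1}^{n-1}c_j(\mathbf e_j-\mathbf e_{j+1})(\mathbf e_j-\mathbf e_{j+1})^T,$$

where $c_j=c$ for odd $j$ and $c_j=\iota c$ for even $j$. Then $\|A^{-1}\|\le1$ and $\|A\|\le\kappa$. Take $\mathbf x^{(0)}=\mathbf 0$ and $\mathbf b=\mathbf e_1$. Each solve and each product with $A$ reaches at most one new coordinate, so the last entry of $\mathbf x^{(N)}$ is zero.

Define $\boldsymbol\psi$ by $\psi_1=1$ and $c_j(\psi_{j+1}-\psi_j)=\psi_1+\dots+\psi_j$. The first $n-1$ entries of $A\boldsymbol\psi$ vanish, so $\boldsymbol\psi^T\mathbf r^{(N)}=1$. The number $q=e^{1/\sqrt c}$ satisfies $c(q-1)^2\ge q$, and induction gives $|\psi_j|\le q^{j-1}$. Hence, for all shifts and step lengths,

$$\|\mathbf r^{(N)}\|\ge(4N+1)^{-1/2}e^{-8N/\sqrt{\kappa-1}}.$$

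## 4 Comparison with the MHSS, MRMHSS and Krylov methods

By Lemma 1, the worst-case factor of one MHSS step on $\mathcal N_\kappa$ is exactly $\max\{f(1/\alpha),f(\kappa/\alpha)\}$. Its minimum over $\alpha$ is

$$f(\sqrt\kappa)=\frac{\sqrt{\kappa+1}}{\sqrt\kappa+1}=1-\frac{1+o(1)}{\sqrt\kappa}.\tag{14}$$

This is the expression in [3], with $\kappa$ in place of the condition number of $W$. We show next that residual minimization is slower in the worst case.

**Theorem 3** *Let $\kappa>12$.*

*(i) For $A\in\mathcal N_\kappa$ and $\alpha\ge1$, the MRMHSS residuals satisfy $\|\mathbf r^{(k+1)}\|\le(1-\frac1{4\kappa})\|\mathbf r^{(k)}\|$.*

*(ii) Let $A=2^{-1/2}\operatorname{diag}(1+\iota,\ \kappa+\iota,\ 1+\iota\kappa,\ \kappa+\iota\kappa)\in\mathcal N_\kappa$. For every $\alpha>0$ there are $\mathbf r^{(0)}\ne\mathbf 0$ and $\rho\ge1-12/\kappa$ such that the MRMHSS residuals satisfy $\|\mathbf r^{(k)}\|=\rho^{2k}\|\mathbf r^{(0)}\|$ for all $k$.*

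*Proof* (i) The numbers $u$ and $\bar v$ lie in the closed first quadrant, with moduli between $1/(2\alpha)$ and $\kappa/\alpha$. For $\lambda=(1-\iota)\alpha/(2\kappa)$ we get

$$|1-\lambda u|^2\le1-\frac{\alpha|u|}\kappa+\frac{\alpha^2|u|^2}{2\kappa^2}\le1-\frac1{4\kappa}.$$

The same bound holds for $|1-\bar\lambda v|^2$. Each minimizing half-step does at least as well.

(ii) By rescaling $\alpha$ we may omit the factor $2^{-1/2}$. Put $t=(\alpha+1)/(\alpha+\kappa)<1$ and

$$(a_1,a_2,a_3,a_4)=\big(1+\iota,\ t(\kappa+\iota),\ 1+\iota\kappa,\ t\kappa(1+\iota)\big).$$

On the four eigenvalues, $(\alpha+1)u$ takes the values $a_1,a_2,a_3,a_4$, and $(\alpha+1)v$ takes the values $\bar a_1,\bar a_3,\bar a_2,\bar a_4$. We absorb the factor $\alpha+1$ into the step lengths.

As in Akaike's analysis of steepest descent [1], we follow the weights $w_j=|r_j|^2$. The first half-step maps $w$ to $\Phi(w)$, where $\Phi(w)_j=|1-\lambda a_j|^2w_j$ and $\lambda$ is the unique solution of

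$$\sum_jw_j\bar a_j(1-\lambda a_j)=0.\tag{15}$$

The second half-step acts as $\Pi\Phi\Pi$, where $\Pi$ exchanges entries 2 and 3. Since $\Phi$ is homogeneous of degree one, it suffices to find nonnegative weights $w\ne0$ with $\Phi(w)=\rho^2\Pi w$.

If $t\ge1/6$, take $w=(t\kappa,0,0,1)$. Then $\lambda a_1=2/(t\kappa+1)$, and the required identity holds with $\rho=(t\kappa-1)/(t\kappa+1)\ge1-12/\kappa$.

Suppose that $t<1/6$. The number

$$c=\frac{a_2-a_1}{a_3-a_1}=-\frac{1+\iota\alpha}{\alpha+\kappa}$$

satisfies $|c|\le t<1/6$. For complex $s$ with $|s|\le2$, put $s'=1-c(1-s)$, so that $|s'|\ge1/2$. Since $|a_2|<|a_3|$, there is a unique $m>0$, depending continuously on $s$, for which

$$E=-\frac{m\bar a_1+\bar a_2\,s'/|s'|}{\bar a_3}$$

has modulus one. The continuous map $s\mapsto E/|s'|$ sends the disc $|s|\le2$ into itself. By Brouwer's theorem it has a fixed point, at which

$$|s|\,|s'|=1,\qquad m\bar a_1+\bar a_2\frac{s'}{|s'|}+\bar a_3\frac s{|s|}=0.\tag{16}$$

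Let $\eta=(1-s)/(a_3-a_1)$. Then $|\eta a_1|\le3\sqrt2/(\kappa-1)<1$, and $\lambda=\eta/(1+\eta a_1)$ gives

$$(1-\lambda a_1,\ 1-\lambda a_2,\ 1-\lambda a_3)=\frac{(1,\ s',\ s)}{1+\eta a_1}.$$

Take $w=(m,1/|s'|,1/|s|,0)$. The second relation in (16) shows that this $\lambda$ solves (15). The first then gives

$$\Phi(w)=\rho^2(m,|s'|,|s|,0)=\rho^2\Pi w,\qquad\rho=\frac1{|1+\eta a_1|}\ge1-\frac{3\sqrt2}{\kappa-1}\ge1-\frac{12}\kappa.\qquad\square$$

**Remark 4** Theorem 1 of [17] states that the MRMHSS pair $(\lambda_k,\theta_k)$ minimizes $\|\mathbf r^{(k+1)}\|$ jointly. This does not hold in general. In Theorem 3(ii), take $\kappa=400$ and $\alpha=\sqrt{200}$. One MRMHSS step multiplies the residual norm by at least $0.97^2>0.94$, whereas the pair $(1,1)$ multiplies it by $f(20)^2=401/441<0.91$. The argument in [17] differentiates a Hermitian form in $\mathbf r$ as if it depended on $\|\mathbf r\|^2$ alone.

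Finally, consider Krylov acceleration. Up to a scalar, the MHSS preconditioner is $P=(\alpha I+W)(\alpha I+T)$. The residual after $N$ preconditioned Krylov steps is $p(AP^{-1})\mathbf r^{(0)}$, with $\deg p\le N$ and $p(0)=1$. Such residuals are generally not obtainable from (2), so Theorem 2 does not apply. We use instead the known effect of a corner in the spectrum; see [7] for sharp results on annular sectors.

**Theorem 4** *There is an absolute constant $C$ with the following property. For all $\kappa\ge256$, $\alpha>0$ and $N\ge1$, there are $A\in\mathcal N_\kappa$ and $\mathbf r^{(0)}\ne\mathbf 0$ such that*

$$\|p(AP^{-1})\mathbf r^{(0)}\|\ge\exp(-CN\kappa^{-1/3})\,\|\mathbf r^{(0)}\|$$

*for every polynomial $p$ with $\deg p\le N$ and $p(0)=1$.*

*Proof* The eigenvalues of $AP^{-1}$ are $\varphi(z)=z/((\alpha+\xi)(\alpha+\gamma))$, and $\varphi$ preserves arguments. Let $s$ be the point of $[1,\kappa]$ nearest to $\alpha$, and put

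$$B=\frac s{(\alpha+s)^2},\qquad d=\min\Big\{\frac1{\alpha^2},\frac{\sqrt2}\kappa\Big\}.$$

Take $\zeta=a+\iota b$ with $d\le a,b\le B/\sqrt2$, and let $z$ move along the ray through $\zeta$. At $|z|=s$ we have $|\varphi|\ge B\ge|\zeta|$. At $|z|=1$ we have $|\varphi|\le\alpha^{-2}$. At $|z|=\kappa$ we have $|\varphi|\le|\zeta|^2/(\kappa ab)\le\sqrt2|\zeta|/(\kappa d)$. One of the last two bounds is at most $|\zeta|$, so $\zeta\in\varphi(\Omega_\kappa)$ by continuity.

If $\alpha\le\sqrt\kappa$, then $B\ge1/(4\sqrt\kappa)$. Otherwise $B\ge\sqrt\kappa/(4\alpha^2)$. In both cases $\sqrt2\,d/B\le8/\sqrt\kappa$. Hence $\varphi(\Omega_\kappa)$ contains a positive multiple $S$ of the square $\{a+\iota b:8/\sqrt\kappa\le a,b\le1\}$.

The distance from the origin to the nearest corner of $S$ is $O(\kappa^{-1/2})$ times the side length, and the exterior angle there is $3\pi/2$. The Schwarz–Christoffel formula therefore gives $g_S(0,\infty)\le C(\kappa^{-1/2})^{2/3}$. Lemma 3, applied to each linear factor of $p$, and Jensen's inequality yield

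$$\int|p|^2\,d\omega_{S,0}\ge\exp(-2CN\kappa^{-1/3}).$$

By Carathéodory's theorem, some finitely supported probability measure on $S$ gives the same integrals of $\zeta^j\bar\zeta^l$, $0\le j,l\le N$, as $\omega_{S,0}$. Preimages of its nodes under $\varphi$ define a diagonal $A$, and its weights define $\mathbf r^{(0)}$. $\square$

Table 1 compares the three choices of step lengths. Its last column is evaluated from Theorem 3, (14) and (6), and does not come from experiments. For Method 1 the parameters are $\alpha=32$, $N_0=541$ and $N_1=1358$.

**Table 1** Worst-case iteration counts of scheme (2) on $\mathcal N_\kappa$

| Step lengths | Shift | Order of steps per digit | Steps for $\kappa=2^{20}$, $\varepsilon=10^{-6}$ |
|---|---|---|---|
| Minimum residual (MRMHSS) | any $\alpha\ge1$ | $\kappa$ | more than 600,000 |
| Unit (MHSS) | $\sqrt\kappa$ | $\kappa^{1/2}$ | more than 14,000 |
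| Two-stage (Method 1) | $(\kappa/32)^{1/3}$ | $\kappa^{1/3}$ | at most 1,899 |

These figures do not contradict the good performance of MRMHSS reported in [17]. Each normal test matrix there has its spectrum on a single line segment, whereas the table concerns the worst case over $\mathcal N_\kappa$.

## 5 Conclusions

For normal complex symmetric systems of the form (1), the complex step lengths introduced with the MRMHSS method can lower the worst-case number of steps per digit from order $\kappa^{1/2}$ to order $\kappa^{1/3}$, and no further. Unit steps followed by conjugate pairs of Chebyshev steps attain this order, with a shift much smaller than the classical one. Minimizing the residual at every half-step gives order $\kappa$ instead. The exact leading constant in Corollary 1 and the behavior of Method 1 in finite precision remain open.
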